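\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\mathrm e}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\intr}{\operatorname{int}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheoremstyle{mythmstyle}{\topsep}{\topsep}{\itshape}{}{\scshape}{.}{3pt}{}
\theoremstyle{mythmstyle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of Claim.}}{\hspace*{\stretch{1}}$\diamond$\end{trivlist}}
\numberwithin{equation}{section}

\begin{document}

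\title{Extreme functions with many small values are almost everywhere continuous up to an additive map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gomory and Johnson's infinite group model with any number of rows, without assuming that valid functions are continuous or measurable. Basu, Conforti and Di Summa found a nonnegative extreme function that is discontinuous everywhere. It is a sawtooth composed with an additive map, and we show that this form is forced in great generality. Let $\pi$ be a minimal function such that, for every $\epsilon>0$, finitely many translates of $\{\pi\le\epsilon\}$ cover the space. We prove that $\pi=\rho\circ\phi$, where $\phi$ is an additive map with dense image in a compact group and $\rho$ is a minimal function on that group which is continuous almost everywhere. If $\pi$ is extreme, $\rho$ can be chosen extreme. The growth of the number of translates bounds the number of rows on which $\pi$ essentially depends, and at the critical rate of growth a lattice-free convex body can be recovered from $\pi$. An approximate version needs the covering assumption for one value of $\epsilon$ only. Finally, we construct extreme functions showing that the assumption cannot be dropped and that compact groups cannot be replaced by tori.
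\end{abstract}

\section{Introduction}

Let $\T:=\R/\Z$ and fix $b\in\T^n\setminus\{0\}$. The $n$-row infinite group model $I_b$ consists of the finite support functions $y:\T^n\to\Z_+$ that satisfy
$$\sum_{x\in\T^n}y(x)x=b.$$
A function $\pi:\T^n\to\R_+$ is \emph{valid} if $\sum_x\pi(x)y(x)\ge1$ for all $y\in I_b$. A valid function is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the midpoint of two distinct valid functions. These definitions make sense for any abelian group $K$ and right-hand side $\beta\in K\setminus\{0\}$, and the characterization of Gomory and Johnson~\cite{GJ} holds in this generality.

\begin{theorem}\label{th:GJ}
A function $\rho:K\to\R_+$ is minimal for $(K,\beta)$ if and only if $\rho(0)=0$, $\rho$ is subadditive, and $\rho(x)+\rho(\beta-x)=1$ for all $x\in K$ (symmetry).
\end{theorem}

Minimal functions therefore take values in $[0,1]$. They form a convex set that is compact under pointwise convergence, and the extreme functions are its extreme points. For a symmetric function, subadditivity can be rewritten as
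\begin{equation}\label{eq:triple}
\rho(x)+\rho(y)+\rho(z)\ge1\quad\mbox{whenever }x+y+z=\beta.
\end{equation}
See~\cite{light} for a survey of the theory.

\paragraph{Irregular extreme functions.}
A continuous extreme function need not be piecewise linear~\cite{BCCZ}, and it can have infinitely many slopes~\cite{slopes}. K\"oppe and Zhou~\cite{KZ} gave an extreme function that is discontinuous throughout two intervals. The regularity theorems known to us all start from some regularity. For instance, Dey et al.~\cite{DRLM} study perturbations of piecewise linear functions that are continuous on one side of the origin, and Di Summa~\cite{DS} shows that continuous piecewise $C^2$ extreme functions with one row are piecewise linear.

When negative coefficients are allowed, discontinuous solutions of Cauchy's equation produce very irregular valid functions. Basu et al.~\cite{structure} proved that one can always return to the nonnegative case by adding such a solution. Basu, Conforti and Di Summa~\cite{BCD} then showed that irregularity survives this reduction. For $n=1$ and $b=1/2$, let $\lambda(x)$ be the coefficient of $b$ in the expansion of $x$ in a Hamel basis containing $b$. Their function equals $1$ if $\lambda(x)$ is an odd integer, and the fractional part of $\lambda(x)$ otherwise. It is extreme and its graph is dense in $\T\times[0,1]$.

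In this example Cauchy's equation enters as a change of variables: the function is a sawtooth composed with an additive map. This raises the question of whether other irregular extreme functions are also regular functions in disguise. We prove that they are, provided that small coefficients are not too sparse.

\paragraph{Results.}
For a minimal function $\pi$ and $\epsilon>0$, let $N_\pi(\epsilon)$ be the least number of translates of $\{\pi\le\epsilon\}$ that cover $\T^n$, with $N_\pi(\epsilon)=\infty$ if finitely many do not suffice. The \emph{floor} of $\pi$ is
$$\tau(\pi):=\inf\{\epsilon>0:N_\pi(\epsilon)<\infty\}.$$
The floor is positive exactly when, for some $\epsilon>0$, every finite set of columns has a translate on which all coefficients exceed $\epsilon$. It is zero for continuous functions, for single-row functions that are continuous on one side of the origin, and for the function of~\cite{BCD}. A measurable function has floor zero if and only if its essential infimum is zero (Corollary~\ref{cor:meas}).

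A \emph{compactification} is a pair $(K,\phi)$, where $K$ is a compact metrizable abelian group and $\phi:\T^n\to K$ is an additive map with dense image. We do not ask $\phi$ to be measurable or injective. Let $\mu$ be the Haar probability measure of $K$. The accuracy with which $\phi$ describes $\pi$ is measured by
$$\gap_\pi(\phi):=\inf\Big\{\int_K(h^+-h^-)\,d\mu\;:\;h^\pm\mbox{ continuous on }K,\ \ h^-\circ\phi\le\pi\le h^+\circ\phi\Big\}.$$
The two inequalities are required at every point of $\T^n$. If $\pi=\rho\circ\phi$ with $\rho$ continuous almost everywhere, then the gap is zero. Such a factorization is thus a real restriction on $\pi$, even when the image of $\phi$ is a null set. Our main result is the following.

\begin{theorem}\label{th:main}
Every minimal function $\pi$ for $I_b$ has a compactification with gap at most $3\tau(\pi)$. Moreover, the following are equivalent:
\begin{enumerate}[(i)]
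\item $\tau(\pi)=0$;
\item $\pi=\rho\circ\phi$, where $(K,\phi)$ is a compactification and $\rho$ is a minimal function for $(K,\phi(b))$ that is continuous almost everywhere and has essential infimum $0$.
\end{enumerate}
If these conditions hold and $\pi$ is extreme, then $\rho$ can be chosen extreme.
\end{theorem}

The dimension of $K$ plays the role of a number of rows. If a small gap is acceptable, one value of $N_\pi$ is enough to bound it, independently of $n$ and $b$.

\begin{theorem}\label{th:rows}
Let $\pi$ be minimal for $I_b$, let $N:=N_\pi(\epsilon)$ be finite, and let $d\ge0$ be an integer. Then there is a compactification $(\T^{d'},\psi)$ with $d'\le d$ and
$$\gap_\pi(\psi)\le135\,(d+1)\,\epsilon\,N^{1/(d+1)}\ln(2N).$$
\end{theorem}

The exponent $1/(d+1)$ is best possible (Remark~\ref{rem:sharp}). When $\tau(\pi)=0$, there is a smallest compactification $(K_\pi,\phi_\pi)$ with gap zero (Proposition~\ref{prop:smallest}). We call the dimension of $K_\pi$ the \emph{rank} of $\pi$.

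\begin{theorem}\label{th:growth}
Let $\pi$ be minimal for $I_b$, with $\tau(\pi)=0$ and rank $r$. Then $1\le r\le\infty$, and $\liminf_{\epsilon\to0}\epsilon^dN_\pi(\epsilon)>0$ for every positive integer $d\le r$. If $r$ is finite, the following are equivalent:
\begin{enumerate}[(i)]
\item $\liminf_{\epsilon\to0}\epsilon^rN_\pi(\epsilon)<\infty$;
\item $N_\pi(\epsilon)=O(\epsilon^{-r})$ as $\epsilon\to0$;
\item $K_\pi=\T^r$, and there is a compact convex set $V\subseteq\R^r$, with nonempty interior and $0\in V$, such that $\pi(x)\le t$ whenever $t>0$ and $\phi_\pi(x)\in t\intr V+\Z^r$.
\end{enumerate}
In this case $\intr V$ contains no point of $\phi_\pi(b)+\Z^r$, and the group $K$ in Theorem~\ref{th:main} can be taken to be a torus of dimension at most $n+r$.
\end{theorem}

At the critical rate, then, $\rho$ is an ordinary multi-row function, and $\pi$ is bounded by the intersection cut of a lattice-free convex body. The origin may lie on the boundary of $V$, as it does for the degenerate cuts of~\cite{Zam}. For linear growth we obtain a classification that mentions neither floor nor rank.

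\begin{cor}\label{cor:linear}
A minimal function $\pi$ for $I_b$ satisfies $\liminf_{\epsilon\to0}\epsilon N_\pi(\epsilon)<\infty$ if and only if there are a nonzero additive map $\chi:\T^n\to\T$ and a constant $C>0$ such that $\pi(x)\le Ct$ whenever $t>0$ and $\chi(x)=t+\Z$. In this case $\chi$ and $C$ can be chosen so that $\pi=g\circ\chi$ outside countably many fibres of $\chi$, where $g:\T\to[0,1]$ is subadditive and $t\mapsto g(t)-Ct$ is nonincreasing on $\R$.
\end{cor}

The function of~\cite{BCD} is the case in which $\chi$ is $\lambda$ modulo $1$ and $g$ is the fractional part. Our last result shows that two natural strengthenings of Theorem~\ref{th:main} are false.

\begin{theorem}\label{th:limits}
\begin{enumerate}[(a)]
\item Let $n=1$, $b=1/2$ and $0<t<1/2$. There is an extreme function with floor at most $t$ that has positive gap for every compactification.
\item Let $b$ be rational and let $(K,\phi)$ be any compactification with $\phi(b)\ne0$. There is an extreme function $\pi$ with floor zero and $(K_\pi,\phi_\pi)=(K,\phi)$.
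\end{enumerate}
\end{theorem}

\paragraph{Related work.}
Minimal functions on compact groups and the size of their sublevel sets were studied, under a measurability assumption, by Basu et al.~\cite{optimal}. Bounded functions that become Riemann integrable on a group compactification are known as Hartman functions, and their spectra and compactifications are discussed in~\cite{MW}. In that language, we show that minimal functions with floor zero are Hartman functions. For regularity of subadditive functions that are bounded on a large set, with the topology given in advance, see~\cite{BJJO}.

Our starting point, Lemma~\ref{lem:bog}, is a variant of the theorem of Bogolyubov and F\o lner on sumsets~\cite{Fol}; see~\cite{BBF,GLL} for modern versions. We include a proof of the form that we need. The proof of Theorem~\ref{th:rows} also uses Bogolyubov's convolution argument. The principle that polynomial growth forces finite dimension goes back to Gromov~\cite{Gro}, and Sanders~\cite{San} gives a version for sumsets in abelian groups. Theorem~\ref{th:limits}(b) relies on the density theorem of Lebair and Basu~\cite{LB}, which extends that of~\cite{BHM}.

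\section{Characters, invariant means and the envelopes of a minimal function}

We first collect some standard facts, for which we refer to~\cite{HR,Rud}. For $t\in\T$, let $\|t\|$ be the distance from $t$ to the integers, and let $\e(t):=\exp(2\boldsymbol{\pi}it)$, where the bold letter denotes the number. We have $|\e(t)-1|\ge4\|t\|$.

Let $(K,\phi)$ be a compactification. Its \emph{characters} are the continuous additive maps $K\to\T$, and they form a countable group $\widehat K$. By composing with $\phi$, we regard $\widehat K$ as a group of additive maps $\T^n\to\T$. Since $\T^n$ is divisible, $\widehat K$ is torsion-free. Hence $K$ is connected, and multiplication by a positive integer is onto and preserves $\mu$. The dimension of $K$ is the rank of $\widehat K$, and $K$ is a torus if and only if $\widehat K$ is finitely generated. If $\chi_1,\dots,\chi_d\in\widehat K$ are linearly independent over $\Z$, then $(\chi_1,\dots,\chi_d)$ maps $K$ onto $\T^d$ and carries $\mu$ to Lebesgue measure. Fourier coefficients are denoted by $\hat f(\chi):=\int f\,\e(-\chi)\,d\mu$.

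Every abelian group has an \emph{invariant mean}: a positive linear functional $m$ on all bounded functions that is invariant under translations and satisfies $m(1)=1$. We fix one on $\T^n$. By invariance, $m(\e(\chi))=0$ for every nonzero additive map $\chi:\T^n\to\T$.
\smallskip

Now let $\pi$ be minimal for $I_b$, and put $\beta:=\phi(b)$, which may be $0$. For $z\in K$, let $\ell(z)$ and $u(z)$ be the smallest and the largest limit of $\pi(x_k)$ over all sequences with $\phi(x_k)\to z$. We call $\ell$ and $u$ the \emph{envelopes} of $\pi$ on $K$. Equivalently, $\ell$ is the largest lower semicontinuous function, and $u$ the smallest upper semicontinuous function, such that
$$\ell\circ\phi\le\pi\le u\circ\phi.$$
We have $0\le\ell\le u\le1$ and $\ell(0)=0$. Semicontinuous functions are monotone limits of continuous ones, so
\begin{equation}\label{eq:gap}
\gap_\pi(\phi)=\int_K(u-\ell)\,d\mu.
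\end{equation}

\begin{lemma}\label{lem:env}
The envelopes have the following properties.
\begin{enumerate}[(a)]
\item $\ell(z)+u(\beta-z)=1$ for all $z\in K$.
\item $\ell(y+z)\le\ell(y)+\ell(z)$ and $u(y+z)\le\ell(y)+u(z)$ for all $y,z\in K$. In particular, $u$ is subadditive.
\item $\gap_\pi(\phi)\le\inf u$ and $\tau(\pi)\le\inf u$.
\item $\mu\{\ell\le\epsilon\}\ge1/N_\pi(\epsilon)$ for all $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first inequality in (b) follow from Theorem~\ref{th:GJ} by taking limits. For the second inequality, choose $x_k$ with $\phi(x_k)\to y$ and $\pi(x_k)\to\ell(y)$, and $w_k$ with $\phi(w_k)\to y+z$ and $\pi(w_k)\to u(y+z)$. Then $\phi(w_k-x_k)\to z$ and $\pi(w_k)\le\pi(x_k)+\pi(w_k-x_k)$, which gives the result.

Integrating this inequality over $y$ gives $\int(u-\ell)\,d\mu\le u(z)$ for every $z$. If $t>\inf u$, then $\{u<t\}$ is open and nonempty. Its translates by elements of the dense set $\phi(\T^n)$ cover $K$, and finitely many of them suffice. Thus $N_\pi(t)<\infty$, which proves (c).

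Finally, the closed set $\{\ell\le\epsilon\}$ contains the image of $\{\pi\le\epsilon\}$. So $N_\pi(\epsilon)$ of its translates cover a dense subset of $K$, and hence all of $K$. This proves (d).
\end{proof}

By (c), it is enough for $\pi$ to be small on one open subset of $K$ in order to be controlled everywhere. When $\inf u=0$ we can say more.

\begin{lemma}\label{lem:zero}
Assume $\inf u=0$. For every $\eta>0$, the open set $\{u<\eta\}$ meets every neighborhood of $0$. Moreover, if $Z\subseteq K$ has full measure, then for every $z\in K$
\begin{equation}\label{eq:ess}
u(z)=\inf_W\ \sup\{\ell(y):y\in Z\cap(z-W)\},
\end{equation}
where $W$ ranges over the open neighborhoods of $0$.
\end{lemma}

\begin{proof}
Fix $W$ and $\eta$. Choose a convergent sequence $a_j\to a$ with $u(a_j)\to0$. By compactness, $ka\in W$ for some integer $k\ge1$. For large $j$ we have $ka_j\in W$ and $u(ka_j)\le ku(a_j)<\eta$. This proves the first statement.

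The set $W\cap\{u<\eta\}$ is therefore of positive measure, so it contains a point $w$ with $z-w\in Z$. By Lemma~\ref{lem:env}(b), $u(z)\le\ell(z-w)+\eta$. This gives ``$\le$'' in \eqref{eq:ess}. The reverse inequality holds because $\ell\le u$ and $u$ is upper semicontinuous.
\end{proof}

\section{The factorization}

We first produce the compact group. We then extend $\pi$ to it, and show that the extension can be made extreme.

\begin{lemma}\label{lem:bog}
Assume that $N$ translates of $A\subseteq\T^n$ cover $\T^n$. Then there are a compactification $(K,\phi)$ and an open set $U\subseteq K$ such that $\mu(U)\ge1/N$ and $\phi^{-1}(U)\subseteq A+A+A$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space obtained from the bounded real functions on $\T^n$, with the form $\langle f,g\rangle:=m(fg)$, by factoring out the null vectors and completing. For $f\in\mathcal H$, define a bounded function $Rf$ by
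$$(Rf)(x):=\langle f,1_{x-A}\rangle.$$
Then $\|Rf\|_\infty\le\|f\|_{\mathcal H}$, and $R$ commutes with translations. If $f_1,\dots,f_k$ are orthonormal, Bessel's inequality gives $\sum_i(Rf_i)(x)^2\le1$ for every $x$. Applying $m$, we get $\sum_i\|Rf_i\|_{\mathcal H}^2\le1$. So $R$, as an operator on $\mathcal H$, is Hilbert--Schmidt and hence compact.

Put $c:=R1_A$ and $h:=Rc$. Both functions are nonnegative. By compactness of $R$, the translates of $c$ form a totally bounded subset of $\mathcal H$. Hence the translates of $h$ are totally bounded in the supremum norm. In other words,
$$D(s,t):=\sup_x|h(x+s)-h(x+t)|$$
is a totally bounded, translation-invariant pseudometric on $\T^n$. Its separated completion is a compactification $(K,\phi)$. Since $|h(s)-h(t)|\le D(s,t)$, we have $h=\tilde h\circ\phi$ with $\tilde h$ continuous. Let $U:=\{\tilde h>0\}$.

If $c(y)>0$, then $A$ meets $y-A$, so $y\in A+A$. If $h(x)>0$, then $x-A$ contains a point $y$ with $c(y)>0$. Thus $\phi^{-1}(U)\subseteq A+A+A$.

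Write $\T^n=\bigcup_{i=1}^N(A+t_i)$, so that $m(1_A)\ge1/N$. For every $x$, the sets $x-t_i-A$ also cover $\T^n$. Therefore every bounded $f\ge0$ satisfies
$$\sum_{i=1}^N(Rf)(x-t_i)\ge m(f)\quad\mbox{for all }x.$$
Taking $f=1_A$ and applying $m$, we get $m(c)\ge N^{-2}$. Taking $f=c$ and using continuity, we get $\sum_i\tilde h(z-\phi(t_i))\ge N^{-2}$ for all $z\in K$. Hence $N$ translates of $U$ cover $K$, and $\mu(U)\ge1/N$.
\end{proof}

\begin{prop}\label{prop:group}
Every minimal function $\pi$ has a compactification $(K,\phi)$ with $\phi$ injective and $\inf u\le3\tau(\pi)$.
\end{prop}

\begin{proof}
Let $\epsilon_j$ decrease strictly to $\tau(\pi)$. Apply Lemma~\ref{lem:bog} to $\{\pi\le\epsilon_j\}$ to obtain $(K_j,\phi_j)$ and $U_j$. By subadditivity, $\pi\le3\epsilon_j$ on $\phi_j^{-1}(U_j)$. Define $\phi(x):=(x,\phi_1(x),\phi_2(x),\dots)$, and let $K$ be the closure of its image in $\T^n\times\prod_jK_j$. The preimage of $U_j$ in $K$ is a nonempty open set, and $u\le3\epsilon_j$ on it.
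\end{proof}

\begin{prop}\label{prop:ext}
Let $\pi$ be minimal and let $(K,\phi)$ be a compactification with $\phi$ injective. Then there is a minimal function $\rho$ for $(K,\beta)$ such that $\rho\circ\phi=\pi$ and $\ell\le\rho\le u$. If $\inf u=0$ and $\pi$ is extreme, then $\rho$ can be chosen extreme.
\end{prop}

\begin{proof}
Let $F$ be the set of minimal functions $\rho$ for $(K,\beta)$ with $\rho\circ\phi=\pi$ and $\ell\le\rho\le u$. It is convex, and compact under pointwise convergence.

\begin{claim}
$F$ is nonempty.
\end{claim}

\begin{cpf}
Let $G:=\phi(\T^n)$. Define $\rho:=\pi\circ\phi^{-1}$ on $G$ and $\rho:=(\ell+u)/2$ on $K\setminus G$. Then $\ell\le\rho\le u$ and $\rho(0)=0$. Symmetry follows from Lemma~\ref{lem:env}(a), as $\beta\in G$.

We check \eqref{eq:triple}. Let $x+y+z=\beta$. If all three points are in $G$, the inequality is inherited from $\pi$. Otherwise at least two of them, say $y$ and $z$, are outside $G$. By Lemma~\ref{lem:env},
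$$\ell(x)+\ell(y)+u(z)\ge\ell(x+y)+u(z)=1,$$
and in the same way $\ell(x)+u(y)+\ell(z)\ge1$. The average of these two inequalities is $\ell(x)+\rho(y)+\rho(z)\ge1$, which implies \eqref{eq:triple}.
\end{cpf}

Assume from now on that $\inf u=0$ and that $\pi$ is extreme.

\begin{claim}
If $\rho\in F$ is the midpoint of two minimal functions $\rho_1,\rho_2$, then $\rho_1,\rho_2\in F$.
\end{claim}

\begin{cpf}
The functions $\rho_i\circ\phi$ are minimal and their midpoint is $\pi$, so both equal $\pi$. Also $\rho_i\le2\rho\le2u$. Fix $z\in K$. By Lemma~\ref{lem:zero} and the density of $G$, there are points $x_k$ with $\phi(x_k)\to z$ and $u(z-\phi(x_k))\to0$. By subadditivity,
$$\rho_i(z)\le\pi(x_k)+2u(z-\phi(x_k)),$$
and therefore $\rho_i(z)\le u(z)$. Symmetry and Lemma~\ref{lem:env}(a) now give $\rho_i\ge\ell$.
\end{cpf}

By the Krein--Milman theorem $F$ has an extreme point. By the last claim, this point is an extreme function for $(K,\beta)$.
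\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $(K,\phi)$ from Proposition~\ref{prop:group}. Its gap is at most $3\tau(\pi)$ by Lemma~\ref{lem:env}(c).

Assume (i), so that $\inf u=0$. Take $\rho$ from Proposition~\ref{prop:ext}, extreme if $\pi$ is. By \eqref{eq:gap}, $\ell=u$ almost everywhere. Since $\ell\le\rho\le u$, semicontinuity of the envelopes makes $\rho$ continuous wherever $\ell=u$. For every $\eta>0$ we have $\rho<\eta$ on the nonempty open set $\{u<\eta\}$, so the essential infimum of $\rho$ is $0$.

Conversely, assume (ii). For every $\eta>0$, the set $\{\rho<\eta\}$ has positive measure, so it contains a point $z$ at which $\rho$ is continuous. Then $u(z)=\rho(z)<\eta$, and Lemma~\ref{lem:env}(c) gives $\tau(\pi)=0$.
\end{proof}

The group constructed above can be larger than necessary. To find the smallest one, define $\hat\pi(\chi):=m(\pi\,\e(-\chi))$ for every additive map $\chi:\T^n\to\T$. We claim that, for every compactification,
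\begin{equation}\label{eq:four}
|\hat\pi(\chi)-\hat\ell(\chi)|\le\gap_\pi(\phi),
\end{equation}
where Fourier coefficients on $K$ are taken to be $0$ for $\chi\notin\widehat K$. Indeed, $m((h\circ\phi)\,\e(-\chi))=\hat h(\chi)$ holds for trigonometric polynomials $h$ on $K$, and hence for all continuous $h$. If $h^-\le\ell\le u\le h^+$ with $h^\pm$ continuous, it follows that
$$|\hat\pi(\chi)-\widehat{h^-}(\chi)|\le m(\pi-h^-\circ\phi)\le\int(h^+-h^-)\,d\mu.$$
Letting $h^-$ increase to $\ell$ and $h^+$ decrease to $u$ gives \eqref{eq:four}.

\begin{prop}\label{prop:smallest}
Let $\pi$ be minimal with $\tau(\pi)=0$, and let $\Gamma$ be the group generated by $\{\chi:\hat\pi(\chi)\ne0\}$. There is a compactification $(K_\pi,\phi_\pi)$ with character group $\Gamma$ on which $\inf u=0$. Every compactification $(K,\phi)$ with gap zero has a continuous additive surjection $q:K\to K_\pi$ with $q\circ\phi=\phi_\pi$.
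\end{prop}

\begin{proof}
Start from any compactification $(K,\phi)$ with $\inf u=0$. By \eqref{eq:four}, $\hat\pi=\hat\ell$ and $\Gamma\subseteq\widehat K$. Let $H\subseteq K$ be the common kernel of the characters in $\Gamma$. Put $K_\pi:=K/H$, and let $\phi_\pi$ be $\phi$ followed by the quotient map. The character group of $K_\pi$ is $\Gamma$.

For $h\in H$, the functions $\ell$ and $\ell(\cdot+h)$ have the same Fourier coefficients, so they agree on a set $Z$ of full measure. Applying \eqref{eq:ess} to $Z$ at $z$, and to $Z+h$ at $z+h$, we obtain $u(z+h)=u(z)$ for every $z$. By Lemma~\ref{lem:env}(a), $\ell$ is invariant under $H$ as well. So $\ell$ and $u$ descend to semicontinuous functions on $K_\pi$, which are the envelopes there. In particular $\inf u=0$ on $K_\pi$.

If $(K,\phi)$ is any compactification with gap zero, then $\Gamma\subseteq\widehat K$ by \eqref{eq:four}, and $q$ is the map dual to this inclusion.
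\end{proof}

\begin{cor}\label{cor:meas}
A Lebesgue measurable minimal function has floor zero if and only if its essential infimum is zero, and in this case it is continuous almost everywhere. If a minimal function $\pi$ with floor zero is not continuous almost everywhere, then $\phi_\pi$ is discontinuous.
\end{cor}

\begin{proof}
Let $\pi$ be measurable. If $\tau(\pi)=0$, then every set $\{\pi\le\epsilon\}$ has positive measure. Conversely, assume that all these sets have positive measure. By Steinhaus' theorem and subadditivity, $\{\pi\le2\epsilon\}$ has nonempty interior. So $\inf u=0$ for the compactification given by the identity of $\T^n$. By Lemma~\ref{lem:env}(c), $\tau(\pi)=0$ and $\ell=u$ almost everywhere, and $\pi$ is continuous at all such points.

If $\tau(\pi)=0$ and $\phi_\pi$ is continuous, then $\phi_\pi$ is onto and preserves Haar measure. So $\pi$ agrees almost everywhere with the Borel function $\ell\circ\phi_\pi$, and the first part applies.
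\end{proof}

\section{The number of rows}

For Theorem~\ref{th:rows} we look for an open set on which $\pi$ is small and which is defined by $d$ characters. We obtain it by adding together multiples of points of the set $U$ in Lemma~\ref{lem:bog}.

\begin{proof}[Proof of Theorem~\ref{th:rows}]
Apply Lemma~\ref{lem:bog} to $\{\pi\le\epsilon\}$. We obtain $(K,\phi)$ and an open set $U$ with $\mu(U)\ge1/N$ on which $u\le3\epsilon$. Put
$$k:=\big\lfloor2(2N)^{1/(d+1)}\big\rfloor+1,\qquad\gamma:=\frac1{4(d+1)},\qquad s:=2+\big\lceil\gamma^{-1}\ln(2N)\big\rceil.$$
Choose $a\in U$ and $j\in\{1,\dots,k\}$ uniformly and independently. Multiplication by $j$ preserves $\mu$, so the distribution of $ja$ has a density $f$ with $0\le f\le N$. By Parseval's identity,
\begin{equation}\label{eq:pars}
\sum_{\chi\in\widehat K}|\hat f(\chi)|^2=\int f^2\,d\mu\le N.
\end{equation}
As $u$ is subadditive, we may assume that $f$ vanishes outside $\{u\le3k\epsilon\}$. Let $S:=\{\chi:|\hat f(\chi)|\ge1-\gamma\}$. This set is finite by \eqref{eq:pars}.

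\begin{claim}
$S$ does not contain $d+1$ linearly independent characters.
\end{claim}

\begin{cpf}
If $\|t\|\ge1/k$, then $\big|\frac1k\sum_{j=1}^k\e(-jt)\big|\le\frac1{2k\|t\|}\le\frac12$. Hence
$$|\hat f(\chi)|\le1-\tfrac12\Pr\big(\|\chi(a)\|\ge1/k\big).$$
For $\chi\in S$, this probability is therefore at most $2\gamma=\frac1{2(d+1)}$. Suppose that $\chi_0,\dots,\chi_d\in S$ are independent. The set of points $z$ with $\|\chi_i(z)\|<1/k$ for all $i$ contains at least half of $U$, so its measure is at least $1/(2N)$. By independence, its measure is $(2/k)^{d+1}<1/(2N)$, a contradiction.
\end{cpf}

The group $\Lambda$ generated by $S$ is thus free of rank $d'\le d$. A basis of $\Lambda$ defines a surjection $q:K\to\T^{d'}$. Let $\psi:=q\circ\phi$.

Let $F$ be the convolution of $s$ copies of $f$. It is continuous and is the sum of its absolutely convergent Fourier series. The terms with $\chi\in\Lambda$ add up to $F_0\circ q$, where $F_0$ is a real continuous function on $\T^{d'}$ with integral $1$. By \eqref{eq:pars},
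$$\|F-F_0\circ q\|_\infty\le\sum_{\chi\notin S}|\hat f(\chi)|^s\le(1-\gamma)^{s-2}N\le\tfrac12.$$
The set $W:=\{F_0>1/2\}$ is open and nonempty, and $F>0$ on $q^{-1}(W)$. A point at which $F>0$ is a sum of $s$ points at which $f>0$, so $u\le3ks\epsilon$ there. Hence $\pi\le3ks\epsilon$ on $\psi^{-1}(W)$. Lemma~\ref{lem:env}(c), applied to $(\T^{d'},\psi)$, gives $\gap_\pi(\psi)\le3ks\epsilon$. It remains to note that $k\le5N^{1/(d+1)}$ and $s\le9(d+1)\ln(2N)$.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $n=d+1$, $b=(\frac12,\dots,\frac12)$ and $\pi(x)=\frac2n\sum_i\|x_i\|$. This function is minimal and $N_\pi(\epsilon)=O(\epsilon^{-(d+1)})$. The $d+1$ coordinate maps have the same nonzero coefficient $\hat\pi$, and the character group of a compactification of dimension at most $d$ misses one of them. By \eqref{eq:four}, the gaps of all such compactifications are bounded away from $0$. Letting $\epsilon\to0$, we see that the exponent $1/(d+1)$ cannot be lowered.
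\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:growth}]
We work with $K=K_\pi$, on which $\inf u=0$. Since $u(\beta)=1$, the group $K$ is not trivial, so $r\ge1$.

\begin{claim}\label{cl:char}
For every $\chi\in\widehat K$ there is a constant $C_\chi$ such that $\|\chi(a)\|\le C_\chi\ell(a)$ for all $a\in K$.
\end{claim}

\begin{cpf}
The function $\ell(\cdot+a)-\ell$ has integral $0$ and is bounded above by $\ell(a)$. So its $L^1$ norm is at most $2\ell(a)$. Its Fourier coefficient at $\chi$ is $(\e(\chi(a))-1)\hat\ell(\chi)$, and therefore
$$2\,|\hat\ell(\chi)|\,\|\chi(a)\|\le\ell(a).$$
This proves the claim when $\hat\ell(\chi)\ne0$. These characters generate $\widehat K$, by Proposition~\ref{prop:smallest} and \eqref{eq:four}, and the characters that satisfy the claim form a group.
\end{cpf}

Let $\chi_1,\dots,\chi_d\in\widehat K$ be independent, and let $C_0$ be the largest of their constants. By Lemma~\ref{lem:env}(d),
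$$1/N_\pi(\epsilon)\le\mu\{\ell\le\epsilon\}\le(2C_0\epsilon)^d.$$
This proves the first assertion. From now on $r$ is finite and $d=r$. Clearly (ii) implies (i). Assume (i), so that
$$v:=\limsup_{\epsilon\to0}\epsilon^{-r}\mu\{\ell\le\epsilon\}>0.$$

\begin{claim}
$K$ is a torus.
\end{claim}

\begin{cpf}
Let $\Lambda_0$ be the group generated by $\chi=(\chi_1,\dots,\chi_r)$. Let $\Lambda\supseteq\Lambda_0$ be a finitely generated subgroup of $\widehat K$, with basis $\xi=(\xi_1,\dots,\xi_r)$. Then $\chi=B\xi$ for an integer matrix $B$ with $|\det B|=[\Lambda:\Lambda_0]$.

If $\ell(a)\le\epsilon$, then by Claim~\ref{cl:char} the point $\xi(a)$ has a representative $y\in\R^r$ of norm $O(\epsilon)$, where the constant depends on $\xi$ but not on $a$. For small $\epsilon$, the vector $By$ lies in $(-\frac12,\frac12)^r$. Since it represents $\chi(a)$, it lies in $[-C_0\epsilon,C_0\epsilon]^r$. As $\xi$ carries $\mu$ to Lebesgue measure, we get $\mu\{\ell\le\epsilon\}\le(2C_0\epsilon)^r/|\det B|$ for small $\epsilon$.

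Hence $[\Lambda:\Lambda_0]\le(2C_0)^r/v$ for every such $\Lambda$. A group $\Lambda$ with the largest index must be all of $\widehat K$, so $\widehat K$ is finitely generated.
\end{cpf}

Identify $K$ with $\T^r$, and regard $\ell$ and $u$ as periodic functions on $\R^r$. By Claim~\ref{cl:char} there is $C>0$ with $\max_i\|y_i\|\le C\ell(y)$ for all $y\in\R^r$. Define
\begin{align*}
V&:=\{y\in\R^r:\ell(ty)\le t\mbox{ for all }t>0\},\\
E_\epsilon&:=\{y\in[-C,C]^r:\ell(\epsilon y)\le\epsilon\}.
\end{align*}
The set $V$ contains $0$. It is closed because $\ell$ is lower semicontinuous, and convex because $\ell$ is subadditive. Taking $t$ small shows that $V\subseteq[-C,C]^r$, and hence $V\subseteq E_\epsilon$. For $\epsilon<1/(2C)$ we have $\mu\{\ell\le\epsilon\}=\epsilon^r\vol(E_\epsilon)$.

\begin{claim}\label{cl:vol}
$\epsilon^{-r}\mu\{\ell\le\epsilon\}\to\vol(V)$ as $\epsilon\to0$.
\end{claim}

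\begin{cpf}
Suppose that $\epsilon_j\to0$, $y_j\in E_{\epsilon_j}$ and $y_j\to y$. Given $t>0$, put $k_j:=\lfloor t/\epsilon_j\rfloor$. Then $k_j\epsilon_jy_j\to ty$ and $\ell(k_j\epsilon_jy_j)\le k_j\epsilon_j\le t$. By lower semicontinuity $\ell(ty)\le t$, so $y\in V$. By compactness, every neighborhood of $V$ therefore contains $E_\epsilon$ for all small $\epsilon$. Since $V$ is compact and $V\subseteq E_\epsilon$, we get $\vol(E_\epsilon)\to\vol(V)$.
\end{cpf}

So $\vol(V)=v>0$, and $V$ has nonempty interior. Since $\ell\le t$ on $tV$, equation \eqref{eq:ess} gives $u\le t$ on $t\intr V$. This proves (iii).

Now assume (iii). The set $\epsilon\intr V$ contains an open cube with side proportional to $\epsilon$. As the image of $\phi_\pi$ is dense, $O(\epsilon^{-r})$ translates of this cube by elements of the image cover $\T^r$. This gives (ii).

If $\intr V$ contained a point of $\phi_\pi(b)+\Z^r$, then so would $t\intr V$ for some $t<1$. We would get $1=\pi(b)\le t$, a contradiction. Finally, the closure of $\{(x,\phi_\pi(x)):x\in\T^n\}$ in $\T^{n+r}$ is an injective compactification on which $\inf u=0$. It is a closed connected subgroup of $\T^{n+r}$, hence a torus. It can replace the group of Proposition~\ref{prop:group} in the proof of Theorem~\ref{th:main}.
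\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
A nonzero additive map $\chi:\T^n\to\T$ has divisible, hence dense, image. So the stated bound on $\pi$ implies $N_\pi(\epsilon)=O(1/\epsilon)$.

Conversely, assume that $\liminf\epsilon N_\pi(\epsilon)<\infty$. Then $\tau(\pi)=0$ and $\liminf\epsilon^2N_\pi(\epsilon)=0$. By Theorem~\ref{th:growth}, $r=1$ and (iii) holds. Put $\chi:=\phi_\pi$. After changing the sign of $\chi$ if necessary, $V\supseteq[0,1/C]$ for some $C>0$. Then $u(t)\le Ct$ for all $t>0$, which gives the bound on $\pi$. By Lemma~\ref{lem:env}(b),
$$\ell(y)\le u(y)\le\ell(y-t)+Ct\quad\mbox{for all }y\in\R,\ t>0.$$
So $\ell(y)-Cy$ is nonincreasing, and $u(y)=\ell(y)$ whenever $\ell$ is continuous at $y$. This excludes only countably many points, and we take $g:=\ell$.
\end{proof}

\section{Two constructions}

The first construction makes a function depend on the sign of a real additive function. No compact group can detect this sign.

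\begin{proof}[Proof of Theorem~\ref{th:limits}(a)]
Using a Hamel basis, choose an additive map $\theta:\T\to\R$ with kernel $\Q/\Z$. Let $g(x):=2\|x\|$ be the Gomory mixed-integer (GMI) function for $b=1/2$, and put
$$g^-:=\min\{g,\,2-2t-g\},\qquad g^+:=\max\{g,\,2t-g\}.$$
Then $0\le g^-\le g\le g^+$ and $g^-(x)+g^+(b-x)=1$. We can also write $g^-(x)=\min\{g(x),\,1-2t+g(x-b)\}$. Since $g$ is subadditive and $2b=0$, this shows that $g^-$ is subadditive. Define
$$\pi(x):=\begin{cases}g^-(x)&\mbox{if }\theta(x)>0,\\ g(x)&\mbox{if }\theta(x)=0,\\ g^+(x)&\mbox{if }\theta(x)<0.\end{cases}$$

We first check that $\pi$ is minimal. It is symmetric and $\pi(0)=0$. Let $x+y+z=b$. If $\theta$ vanishes at all three points, then \eqref{eq:triple} is inherited from $g$. Otherwise we may assume $\theta(z)<0$, and then
$$\pi(x)+\pi(y)+\pi(z)\ge g^-(x+y)+g^+(z)=1.$$
Moreover $\tau(\pi)\le t$, because $\pi\le g^+$ and $g^+$ is continuous with minimum $t$.
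\smallskip

We now show that $\pi$ is extreme. Assume that $\pi+p$ and $\pi-p$ are minimal. Then $|p|\le\pi$ and $p(b-x)=-p(x)$. Also $p(x+y)=p(x)+p(y)$ whenever $\pi(x+y)=\pi(x)+\pi(y)$. For integers $0\le j\le k$ with $k\ge1$, this gives $p(\pm\frac j{2k})=j\,p(\pm\frac1{2k})$. Since $p(b)=0$, it follows that $p=0$ on $\Q/\Z$.

Let $L$ be a coset of $\Q/\Z$ on which $\theta>0$. The circle is the union of four arcs, each of length less than $1/2$, on which $g^-$ has slope $2$ or $-2$. Let $y,y'\in L$ lie in the same arc, with $\pi(y')\ge\pi(y)$. Then $\pi(y')=\pi(y)+\pi(y'-y)$, so $p(y')=p(y)$. Furthermore, $\pi$ and $\pi+p$ are subadditive and equal $g$ on $\Q/\Z$, so both are Lipschitz on $L$. Hence $p$ takes the same value on all four arcs. As $|p|\le\pi$ and $\inf_L\pi=0$, this value is $0$. By symmetry, $p=0$ everywhere.
\smallskip

Finally, let $(K,\phi)$ be any compactification, and fix $w$ with $\theta(w)>0$. By compactness of $K\times\T$, there are integers $j_i\to\infty$ with $j_i(\phi(w),w)\to0$. For every $x\in\T$ we have $\phi(x\pm j_iw)\to\phi(x)$ and $\pi(x\pm j_iw)\to g^\mp(x)$. So $(u-\ell)(\phi(x))\ge g^+(x)-g^-(x)$, and this is at least $t$ when $\|x\|\le t/4$. The closed set $\{u-\ell\ge t\}$ thus contains the image of an arc. Finitely many of its translates cover $K$, so it has positive measure. By \eqref{eq:gap}, the gap is positive.
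\end{proof}

The second construction is by a category argument. We use the following theorem of Lebair and Basu~\cite[Theorem 1 and Section 2]{LB}; the approximating functions that they construct are continuous and piecewise linear.

\begin{theorem}\label{th:LB}
Let $\beta\in\T^d\setminus\{0\}$ be rational. Every continuous minimal function for $(\T^d,\beta)$ is a uniform limit of continuous extreme functions.
\end{theorem}

\begin{lemma}\label{lem:pull}
Let $\psi$ be an additive map with dense image from an abelian group $G$ to a compact abelian group $K$, and let $a\in G$ satisfy $\psi(a)\ne0$. If $\rho$ is continuous and extreme for $(K,\psi(a))$, then $\rho\circ\psi$ is extreme for $(G,a)$.
\end{lemma}

\begin{proof}
The function $\rho\circ\psi$ is minimal by Theorem~\ref{th:GJ}. If it is the midpoint of minimal functions $\pi_1,\pi_2$, then
\begin{equation}\label{eq:mod}
\pi_i(x)-\pi_i(y)\le\pi_i(x-y)\le2\rho(\psi(x)-\psi(y))\quad\mbox{for all }x,y\in G.
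\end{equation}
Hence $\pi_i=\rho_i\circ\psi$ with $\rho_i$ continuous on $K$. By density, $\rho_1$ and $\rho_2$ are minimal and their midpoint is $\rho$. So they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}(b)]
The element $\beta=\phi(b)$ has finite order. Consider the functions $g\circ q$, where $q$ is a continuous additive map of $K$ onto a torus with $q(\beta)\ne0$, and $g$ is continuous and minimal for the right-hand side $q(\beta)$. They form a convex set, because the image of $K$ under a pair of such maps is again a torus. Let $X$ be the closure of this set in the supremum norm. It is a complete metric space of continuous minimal functions for $(K,\beta)$.

By Theorem~\ref{th:LB} and Lemma~\ref{lem:pull}, extreme functions are dense in $X$. Let $X_k$ be the set of functions in $X$ that are midpoints of two minimal functions at distance at least $1/k$. By \eqref{eq:mod} with $\psi$ the identity, the endpoints associated with a uniformly convergent sequence in $X_k$ are equicontinuous. By the Arzel\`a--Ascoli theorem, $X_k$ is closed. So the extreme functions form a dense $G_\delta$ subset of $X$.

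For each $\chi\in\widehat K$ with $\chi(\beta)\ne0$, compose $\chi$ with the GMI function for $\chi(\beta)$, which vanishes only at $0$. Let $\rho_*\in X$ be a countable convex combination of all these functions, with positive weights. If $z\ne0$, some character is nonzero at both $\beta$ and $z$, as a group is not the union of two proper subgroups. Hence $\rho_*(z)>0$. Mixing with $\rho_*$ shows that the functions that vanish only at $0$ are dense in $X$. They form a $G_\delta$ set, because $K\setminus\{0\}$ is a countable union of compact sets.

By Baire's theorem, some $\rho\in X$ is extreme and vanishes only at $0$. By Lemma~\ref{lem:pull}, $\pi:=\rho\circ\phi$ is extreme. Both of its envelopes on $K$ equal $\rho$, so $\tau(\pi)=0$. The proof of Proposition~\ref{prop:smallest} gives $K_\pi=K/H$, where $\rho$ is invariant under $H$. Then $\rho$ vanishes on $H$, so $H=\{0\}$.
\end{proof}

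\begin{remark}
Let $n=1$ and let $b$ be rational. Take a Hamel basis containing $1$, and let $\theta_1,\theta_2,\dots$ be the coordinate functions of distinct basis elements other than $1$. Taken modulo $1$, the map $x\mapsto(x,\theta_1(x),\theta_2(x),\dots)$ gives a compactification of infinite dimension. The map $x\mapsto(x,\theta_1(x),\theta_1(x)/2,\theta_1(x)/4,\dots)$ gives one of dimension two, with character group $\Z\oplus\Z[1/2]$. Neither group is a quotient of a torus. By Theorem~\ref{th:limits}(b) and Proposition~\ref{prop:smallest}, there are therefore single-row extreme functions with floor zero, of finite and of infinite rank, for which the group in Theorem~\ref{th:main} cannot be a torus.
\end{remark}

\end{document}
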